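# Minimax Limits of Simultaneous Individual and Variable Selection in High-Dimensional Q-Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A treatment effect can be sparse in two ways: few variables may be active, and few patients may respond. Zhu, Zeng, and Song (2019) left open the problem of exploiting both in Q-learning. We study how much can be gained. Consider $n$ patients, $s$ active tailoring variables out of $p$, and a fraction $\eta$ of respondents. Assume sub-Gaussian noise, a sparse eigenvalue bound, and covariates with bounded empirical $q$th moments. For each finite $q\ge2$, the minimax squared error on the least favorable design has order $\eta^{1-2/q}s\log(ep/s)/n$, provided $\eta^{1-2/q}s\gtrsim1$ and $\eta n\gtrsim s\log(ep/s)$. This can be polynomially smaller than the oracle rate $s/n$. Least squares with a product of two penalties attains it without knowing $s$ or $\eta$. For bounded covariates, the factor $\eta^{1-2/q}$ is replaced by one between $\eta$ and $\eta\log(e/\eta)$, and the logarithm cannot in general be removed. We give an example in which globally minimizing least squares with any sum of two concave penalties, followed by any hard threshold, loses a factor $s/\log s$. Finally, for finite $q$, bounded rewards, a low-dimensional first stage, and further growth conditions, the optimal value is uniformly root-$n$ estimable if and only if $\eta^{2-2/q}s\log p$ is bounded.

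**KEYWORDS**

Hard threshold; Individual selection; Minimax lower bound; Q-learning; Variable selection

## 1. Introduction

In a sequentially randomized trial, the choice of a later treatment may make no difference to most patients. These nonrespondents are usually regarded as an obstacle, because they make inference for optimal dynamic treatment regimes nonregular (Robins 2004). They also carry information. Under a linear Q-function, each nonrespondent imposes an exact linear constraint on the interaction coefficients, although we do not know which patients impose one.

Two forms of penalized Q-learning are relevant. Song et al. (2015) penalized each patient's treatment effect in a low-dimensional model and called this individual selection. The HQ-learning method of Zhu, Zeng, and Song (2019) penalizes the coefficients and then hard-thresholds the fitted effects. Under a minimum signal condition, its second-stage squared error has the oracle order, namely the number of active coefficients divided by $n$. Their value inference requires that number to be $o(n^{1/4})$. In their discussion they proposed, and left open, combining individual selection with variable selection.

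To our knowledge, the possible gain from this combination has not been determined. Related work treats variable selection and value inference (Shi et al. 2018; Whitehouse et al. 2025; Cheng, Chen, and Wang 2026). Variable selection alone has minimax rate $s\log(ep/s)/n$ (Raskutti, Wainwright, and Yu 2011; Rigollet and Tsybakov 2011). Individual selection alone has rate $\eta\log(e/\eta)$ (Donoho et al. 1992). In double sparse regression, both restrictions concern the coefficients, and two costs add (Cai, Zhang, and Zhou 2022; Li, Zhang, and Yin 2022).

In this article, we show that the two selections act multiplicatively. Theorem 1 gives an adaptive upper bound, which for bounded covariates is the product of the two rates above. Theorem 2 gives a matching lower bound for every finite moment order $q$, in the range stated in the abstract. Theorem 3 shows that the factor $\eta\log(e/\eta)$ is exact for bounded covariates over $\ell_1$-balls when $p\ge n^3$. Theorem 4 gives the corresponding limit for the value function. Theorem 5 shows that adding the two penalties can forfeit the whole gain.

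The closest mathematical result is due to Haviv and Regev (2016). In our notation, they showed that at most $\exp\{O(\eta s\log s\log p)\}$ Boolean functions with $s$ Fourier coefficients lie within relative Hamming distance $\eta$ of a given function. Like them, we approximate by randomly sampled columns, which is Maurey's empirical method (Carl 1985). We extend their count to a local entropy bound for real-valued effects and general designs, with sharper logarithms. Theorem 5 is motivated by Oymak et al. (2015), who showed that convex combinations of norms can fail to exploit simultaneous structure in compressed sensing.

Section 2 describes the estimator and Section 3 gives the minimax results. Section 4 treats the optimal value, Section 5 examines additive penalties, and Section 6 discusses what remains open. All proofs are in the Supplementary Material below.

## 2. Q-Learning With a Product Penalty

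We observe $n$ independent copies of $(O_1,A_1,R_1,O_2,A_2,R_2)$, the covariates, treatments, and rewards at two stages. Each $A_t\in\{-1,1\}$ is a fair coin, independent of the past. Let $H\in\mathbb R^p$ be a vector of tailoring variables computed from the history before $A_2$. It need not contain an intercept. The second-stage model is

$$E(R_2\mid \text{history},A_2)=\mu(\text{history})+A_2H^T\psi, \tag{1}$$

where $\mu$ is unspecified. Let $X$ have rows $H_i^T$ and columns $X_j$, and put $y_i=A_{2i}R_{2i}$. Given the histories,

$$y=\tau+\xi,\qquad \tau=X\psi,\qquad E\xi=0 .$$

Patient $i$ is a nonrespondent if $\tau_i=0$.

We write $\|\cdot\|_t$ for the usual norms, $\|\cdot\|$ for $\|\cdot\|_2$, and $\|\cdot\|_0$ for the number of nonzero entries. For $v\in\mathbb R^n$, let $|v|_t=n^{-1/t}\|v\|_t$ and $\operatorname{fr}(v)=\|v\|_0/n$. The empirical mean is $\mathbb P_n$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between lines. For $1\le s\le p$ and $0<\eta\le1$, the parameter space is

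$$\Theta(s,\eta)=\{u\in\mathbb R^p:\ \|u\|_0\le s,\ \operatorname{fr}(Xu)\le\eta\}.$$

For a moment order $q\in[2,\infty]$, define

$$h(\eta)=\inf\{t\,\eta^{1-2/t}:2\le t\le q,\ t<\infty\},\qquad \mathcal E(s,\eta)=h(\eta)\,s\log(ep/s).$$

The function $\mathcal E$ is nondecreasing in both arguments, and

$$2\eta^{1-2/q}\le h(\eta)\le q\,\eta^{1-2/q}.$$

For $q=\infty$ we have $2\eta\log(e/\eta)\le h(\eta)\le 2e\,\eta\log(e/\eta)$. The first inequality follows from $e^z\ge1+z$, and the second from taking $t=2\log(e/\eta)$. Set $\mathcal E(u)=\mathcal E(\|u\|_0,\operatorname{fr}(Xu))$, with $\mathcal E(0)=0$. The procedure has three steps.

*Step 1.* Given a possibly loose bound $\bar s\le p$ on the sparsity, compute

$$\hat\psi\in\arg\min_{\|u\|_0\le\bar s}\ \{\|y-Xu\|^2+\lambda\,\mathcal E(u)\}. \tag{2}$$

The penalty multiplies a cost for individuals by a cost for variables. A minimizer exists, since it suffices to compare least-squares fits over finitely many pairs of supports for $u$ and $Xu$.

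*Step 2.* Given a bound $\eta$ on the fraction of respondents, form $\hat\tau$ by keeping the $\lfloor\eta n\rfloor$ entries of $X\hat\psi$ largest in magnitude and setting the rest to zero. Using the regret adjustment of Murphy (2003) and Robins (2004), define

$$\hat Y_i=R_{1i}+R_{2i}+|\hat\tau_i|-A_{2i}\hat\tau_i .$$

*Step 3.* For a first-stage rule $d$, set $\hat V(d)=\mathbb P_n[2\cdot1\{A_1=d(O_1)\}\hat Y]$.

Steps 2 and 3 are needed only for value estimation.

## 3. Theoretical Properties

In this section we condition on the histories and use the following conditions.

(C1) The $\xi_i$ are independent, and $E\exp(t\xi_i)\le\exp(\sigma^2t^2/2)$ for all real $t$.

(C2) $\max_j|X_j|_q\le1$.

(C3) $\|u\|^2\le\kappa|Xu|_2^2$ whenever $\|u\|_0\le2\bar s$.

*Remark 1.* Condition C1 holds with $\sigma=1$ if $|R_2|\le1$. Condition C2 concerns one covariate at a time. Conditions C2 with $q>2$ and C3 go beyond the design assumptions of Zhu, Zeng, and Song (2019). On the other hand, we need neither a minimum signal nor a sparse main effect.

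**Theorem 1.** *Assume C1–C3 and $\lambda\ge C_0\kappa\sigma^2$. For any mean vector $\tau\in\mathbb R^n$ and any $x\ge1$, with probability at least $1-3e^{-x}$,*

$$\|X\hat\psi-\tau\|^2\le\min_{\|u\|_0\le\bar s}\{3\|Xu-\tau\|^2+4\lambda\mathcal E(u)\}+4C_0\sigma^2x .$$

*In particular, if $\tau=X\psi$ with $\psi\in\Theta(s,\eta)$ and $s\le\bar s$, and $\lambda=C_0\kappa\sigma^2$, then*

$$\kappa^{-1}E\|\hat\psi-\psi\|^2\le E|X\hat\psi-\tau|_2^2\le\frac{C\sigma^2}{n}\{\kappa\,h(\eta)\,s\log(ep/s)+1\}.$$

We next show that this bound cannot be improved in general. For Gaussian noise $\xi\sim N(0,\sigma^2I)$, define

$$\mathcal R(s,\eta)=\sup_X\ \inf_{\tilde\tau}\ \sup_{\psi\in\Theta(s,\eta)}E|\tilde\tau-X\psi|_2^2 .$$

The first supremum is over designs satisfying C2 and C3 with $\bar s=s$ and $\kappa=64$. The infimum is over all estimators. We mainly consider the range

$$\eta^{1-2/q}s\ge8,\qquad \eta n\ge C_1s\log(ep/s). \tag{3}$$

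The first restriction is necessary up to a constant, because $\Theta(s,\eta)=\{0\}$ when $\kappa\eta^{1-2/q}s<1$ (Lemma 2).

**Theorem 2.**

*(i) Under (3), for every $q\in[2,\infty]$,*

$$\mathcal R(s,\eta)\ge c\,\sigma^2\,\eta^{1-2/q}\,\frac{s\log(ep/s)}{n}.$$

*For finite $q$, this is therefore the exact order of $\mathcal R(s,\eta)$, up to constants depending only on $q$.*

*(ii) If $q=\infty$, $\eta s\ge8$, and $p=s\le n$, then $\mathcal R(s,\eta)\ge c\sigma^2\eta\log(e/\eta)\,s/n$.*

*(iii) If $q=\infty$, $\eta s\ge8$, and $n\ge100s^2\log p$, then $\mathcal R(s,\eta)\ge c\sigma^2\log s\,\log(ep/s)/n$.*

*Suppose that the support of $\psi$ is revealed and that its nonzero entries must exceed any prescribed magnitude. Then (ii) still holds, and (i) holds with $\log(ep/s)$ replaced by $1$.*

*Remark 2.* Take $\kappa$, $\sigma$, and $q$ as fixed. When the active set can be recovered with probability tending to one, as in HQ-learning, Step 1 on the selected columns has squared error $O_P\{h(\eta)s/n\}$. Under (3), Theorem 2 shows that this order is optimal for every $q\in[2,\infty]$. The oracle rate for the interaction coefficients thus improves by exactly the factor $h(\eta)$. With only second moments, no improvement in order is possible.

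Without a minimum signal, (2) still beats the oracle rate whenever $h(\eta)\log(ep/s)\to0$. For example, an effect confined to a subgroup defined by $k$ balanced binary markers has $s=2^k$ and $\eta\asymp1/s$ in factorial coding. Theorem 1 then gives $\log s\,\log(ep/s)/n$, and part (iii) shows that both logarithms are needed.

For bounded covariates, the factor $\eta\log(e/\eta)$ is exact at every $\eta$ if exact sparsity is replaced by an $\ell_1$ bound. No eigenvalue condition is required.

**Theorem 3.** *Let $n\ge64$, $p\ge n^3$, $B>0$, and $\eta n\in\{1,\dots,n\}$, and let the noise be Gaussian. The largest minimax risk for $|\tilde\tau-X\psi|_2^2$ over $\{\|\psi\|_1\le B,\ \operatorname{fr}(X\psi)\le\eta\}$, among designs with entries in $[-1,1]$, is within absolute constant factors of*

$$\rho=\min\left\{\eta B^2,\ \ B\sigma\sqrt{\frac{\eta\log(e/\eta)\log p}{n}},\ \ \sigma^2\eta\log(e/\eta)\right\}.$$

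## 4. Optimal Value Estimation

Let $V(d)$ be the value of using $d$ at the first stage and treating optimally at the second. Let $\mathcal D$ be a countable class of first-stage rules with VC dimension at most $v$, where $v\ge1$. Put

$$V=\sup_{d\in\mathcal D}V(d),\qquad \hat V=\sup_{d\in\mathcal D}\hat V(d).$$

If $\mathcal D$ contains an optimal first-stage rule, $V$ is the optimal value of the trial. Write $V_n(d)$ for the version of $\hat V(d)$ that uses the true $\tau$.

Let $\mathcal P$ be the set of laws with the following properties:

- $|R_1|,|R_2|\le1$, and (1) holds with $\|\psi\|_0\le s$.
- $P(H^T\psi\ne0)\le\eta/2$.
- With probability at least $1-1/(\eta n)$, the sample satisfies C2 and C3 with $\bar s=s$ and $\kappa=64$.

No margin condition is imposed. In Step 1 take $\bar s=s$ and $\lambda=64C_0$, and put $\delta_n=\{\eta\,\mathcal E(s,\eta)/n\}^{1/2}$.

**Theorem 4.** *Assume (3).*

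*(i) For every law in $\mathcal P$ and every $x\ge1$, with probability at least $1-3e^{-x}-3/(\eta n)$,*

$$\sup_d|\hat V(d)-V_n(d)|\le C\sqrt x\,\delta_n,$$

*where the supremum is over all first-stage rules. If $\eta n\to\infty$, then $\hat V-V=O_P(\sqrt{v/n}+\delta_n)$ uniformly over $\mathcal P$.*

*(ii) Suppose also that $p\ge s^3$ and $\eta^{1-4/q}s^2\log p\le n$. Put*

$$\Delta_n=c\,\eta^{1-1/q}\sqrt{s\log p/n}.$$

*Every estimator of $V$ has error at least $\Delta_n$ with probability at least $1/3$ under some law in $\mathcal P$. Moreover, there is a law in $\mathcal P$ with $\psi=0$ under which every interval having 95% coverage over $\mathcal P$ has length at least $\Delta_n$ with probability at least $0.6$.*

*Remark 3.* Fix $v$ and a finite $q$, and let $\eta n\to\infty$. In the range of part (ii), uniform root-$n$ estimation is possible if and only if $\eta^{2-2/q}s\log p=O(1)$. The lower bound uses weak coefficients, which the minimum signal condition of HQ-learning excludes.

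If $\sqrt n\,\delta_n\to0$ and $\eta n\to\infty$, estimating $\psi$ has no first-order effect. The ordinary Wald interval for $V(d)$ then has asymptotically exact coverage for a fixed $d$, provided $n\operatorname{var}\{V_n(d)\}$ stays away from zero. With bounded covariates and polynomial $p$, this allows, for instance, $s=n^{0.55}$ and $\eta=n^{-0.3}$.

## 5. Comparison With Additive Penalties and Hard Thresholding

The direct way to combine the two selections is to add their penalties. Let $f_1,f_2:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $f_1(0)=f_2(0)=0$. This includes the lasso, SCAD, MCP, and $\ell_0$ penalties. Consider

$$\tilde\psi\in\arg\min_u\Big\{\tfrac12\|y-Xu\|^2+\sum_jf_1(|u_j|)+\sum_if_2(|H_i^Tu|)\Big\},\qquad \tilde\tau_i=H_i^T\tilde\psi\,1\{|H_i^T\tilde\psi|>\varrho\}. \tag{4}$$

The minimum may be taken over $\mathbb R^p$ or over $\|u\|_0\le\bar s$. The choice $f_2=0$ gives the penalized and thresholded fit of HQ-learning when the main effect is known to be zero.

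**Theorem 5.** *Let $s\ge2$ be a power of two and $n$ a multiple of $2s$. Suppose $p\ge s^6$ and $n\ge C_1s^2\log p$. There is a design with entries in $\{0,\pm1\}$ that satisfies C3 with $\bar s=2s^2$ and $\kappa=4$, and there is $\psi\in\Theta(s,1/(2s))$, with the following property. Under Gaussian noise, with probability at least $1-3sp^{-c}$,*

$$|\tilde\tau-\tau|_2^2\ \ge\ |\tau|_2^2\ \ge\ c\sigma^2s\log p/n$$

*simultaneously for all $f_1,f_2$, all $\varrho\ge0$, and all global minimizers in (4).*

*Remark 4.* The probability tends to one when $\log p/\log s\to\infty$. The statement covers data-driven and oracle tuning, and none of these choices improves on the zero estimator. On the same data, (2) has risk $O(\sigma^2\log s\log p/n)$, which is smaller by a factor of order $s/\log s$. The theorem does not cover local minimizers or penalties with coordinate-specific weights.

## 6. Discussion

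The gain from individual selection is governed by the moments of the covariates. Light-tailed covariates can produce an effect confined to few patients only through extensive cancellation, and few coefficient vectors achieve it. The product penalty accounts for this constraint.

Our lower bounds concern the least favorable design, and particular designs can be easier. Two questions remain open. For bounded covariates and exact sparsity, our bounds differ by up to a factor $\log(e/\eta)$ outside the cases discussed in Remark 2. Also, (2) requires a combinatorial search, and we do not know whether its rate is attainable in polynomial time for general designs.

## Supplementary Material

### S.1. Entropy Bounds

**Lemma 1.** *Let $2\le t<\infty$, $\max_j|X_j|_t\le1$, and $1\le k\le p$. Suppose that $u_1,\dots,u_M$ satisfy $\|u_a\|\le1$, $\|u_a\|_1\le\sqrt k$, and $|X(u_a-u_b)|_t>\delta$ for $a\ne b$. Then $\log M\le Ctk\log(ep/k)/\delta^2$.*

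*Proof.* If $\delta\ge2\sqrt k$, then $M=1$, so assume otherwise. Let $Q_a$ put mass $|u_{aj}|/\sqrt k$ on $\operatorname{sgn}(u_{aj})e_j$ and the remaining mass on $0$. Draw $U_1,\dots,U_N$ independently from $Q_a$ and set $\bar u=\sqrt kN^{-1}\sum_lU_l$, so that $E\bar u=u_a$. Symmetrization, Khintchine's inequality, and the triangle inequality for $|\cdot|_{t/2}$ give

$$E|X(\bar u-u_a)|_t\le\frac{2\sqrt{tk}}{N}\,E\Big(\sum_l|XU_l|_t^2\Big)^{1/2}\le2\sqrt{tk/N}.$$

Take $N=\lceil64tk/\delta^2\rceil\le66tk/\delta^2$. By Markov's inequality, the event $F_a=\{|X(\bar u-u_a)|_t\le\delta/2\}$ has $Q_a^N(F_a)\ge1/2$. These events are disjoint.

Let $Q_0$ put mass $1/2$ on $0$ and $1/(4p)$ on each $\pm e_j$. Then

$$\sum_\omega \frac{Q_a(\omega)^2}{Q_0(\omega)}\le2+\frac{4p\|u_a\|^2}{k}\le\frac{6p}{k}.$$

The Cauchy–Schwarz inequality yields $1/4\le Q_0^N(F_a)(6p/k)^N$. Summing over $a$ gives $M\le4(6p/k)^N$. ∎

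Part (a) of the next lemma is a form of the uncertainty principle of Donoho and Stark (1989).

**Lemma 2.** *Assume C2 and C3, and let $1\le k\le\bar s$.*

*(a) If $\Theta(k,\eta)\ne\{0\}$, then $\kappa k\eta^{1-2/q}\ge1$.*

*(b) Every subset of $X\Theta(k,\eta)$ with $|\cdot|_2$-diameter at most $r$ can be covered by $\exp\{C\kappa\mathcal E(k,\eta)\}$ subsets of diameter at most $r/2$.*

*Proof.* Hölder's inequality gives

$$|w|_2\le\operatorname{fr}(w)^{1/2-1/t}|w|_t,\qquad 2\le t\le\infty. \tag{5}$$

For nonzero $u\in\Theta(k,\eta)$, we have $Xu\neq0$ and $|Xu|_q\le\|u\|_1\le\sqrt{\kappa k}\,|Xu|_2$. Together with (5), this proves (a).

For (b), take points $Xu_1,\dots,Xu_M$ in the subset that are pairwise more than $r/4$ apart. Put $w_a=(u_a-u_1)/(r\sqrt{2\kappa})$. By C3, $\|w_a\|^2\le1/2$. Since $w_a$ is $2k$-sparse, $\|w_a\|_1\le\sqrt k$. For finite $t\in[2,q]$ and $a\ne b$, (5) gives

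$$|X(w_a-w_b)|_t>(2\eta)^{1/t-1/2}/(4\sqrt{2\kappa}).$$

Apply Lemma 1 and optimize over $t$ to obtain $\log M\le C\kappa\mathcal E(k,\eta)$. A maximal separated family supplies the cover. ∎

### S.2. Proof of Theorem 1

We show that, with probability at least $1-3e^{-x}$, every $u$ with $\|u\|_0\le\bar s$ satisfies

$$2|\langle\xi,Xu-\tau\rangle|\le\tfrac12\|Xu-\tau\|^2+C_0\sigma^2\{\kappa\mathcal E(u)+x\}. \tag{6}$$

For $u=0$ and $C_0\ge4$, the Chernoff bound gives failure probability at most $2e^{-x}$.

For $u\ne0$, write $k=\|u\|_0$ and $\eta=\operatorname{fr}(Xu)$. Assign $u$ to class $(i,j)$ if

$$2^i\le p/k<2^{i+1},\qquad 2^j\le\kappa kh(\eta)<2^{j+1}.$$

Both indices are nonnegative, the second by Lemma 2(a). Within a class, $k$ varies by a factor of at most 2 and $h(\eta)$ by a factor of at most 4. Let $k_{ij},\eta_{ij}$ be the largest values of $k,\eta$ in a nonempty class, and let $\mathcal E_{ij}=\mathcal E(k_{ij},\eta_{ij})$. Every member $u$ satisfies

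$$(1+i+j)/2\le\kappa\mathcal E(u)\le\kappa\mathcal E_{ij}\le8\kappa\mathcal E(u).$$

Put $D=\kappa\mathcal E_{ij}+x$ and $r_l=2^l\sigma\sqrt D$ for $l\ge0$. Let $T_l$ consist of $\tau$ and the points of $X\Theta(k_{ij},\eta_{ij})$ within Euclidean distance $r_l$ of $\tau$. Iterating Lemma 2(b), the log covering number of $T_l$ at radius $2^{1-m}r_l$ is at most $Cm\kappa\mathcal E_{ij}$ for $m\ge1$. Dudley's inequality in tail form (Vershynin 2018, Theorem 8.1.6) therefore gives

$$\sup_{w\in T_l}|\langle\xi,w-\tau\rangle|\le C\sigma r_l\big(\sqrt{\kappa\mathcal E_{ij}}+\sqrt z\big)$$

with probability at least $1-2e^{-z}$. Take $z=x+i+j+l+3\le3D(1+l)$. The failure probabilities sum over $i,j,l$ to less than $e^{-x}$.

Given $u$, choose the smallest $l$ with $Xu\in T_l$. Then

$$|\langle\xi,Xu-\tau\rangle|\le C\sigma^2D\,2^l\sqrt{1+l}\le\sigma^2D(4^{l-2}+C).$$

For $l\ge1$, we have $\sigma^2D4^{l-2}\le\|Xu-\tau\|^2/4$. For $l=0$, the whole bound is at most $C\sigma^2D$. This proves (6).

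Finally, expand

$$\|y-X\hat\psi\|^2+\lambda\mathcal E(\hat\psi)\le\|y-Xu\|^2+\lambda\mathcal E(u)$$

and apply (6) to both $\hat\psi$ and $u$. This gives the first assertion. Taking $u=\psi$, integrating in $x$, and using C3 gives the second. ∎

### S.3. Tools for the Lower Bounds

We use three standard facts.

**(T1) Packing.** Divide $bN$ coordinates into $b$ blocks of size $N$. Consider vectors with exactly one nonzero entry, equal to $\pm1$, in each block. There is a family $\mathcal W(b,N)$ of at least $(2N)^{b/4}$ such vectors with pairwise squared distances in $[b/4,4b]$. This follows by greedy selection, because a Hamming ball of radius $b/8$ in $\{1,\dots,2N\}^b$ has at most $(8e)^{b/8}(2N)^{b/8}\le(2N)^{3b/4}$ points.

**(T2) Testing.** Suppose $M\ge2$ mean vectors have pairwise squared distances in $[r,\sigma^2\log M]$, and the noise is $N(0,\sigma^2I)$. Then every estimator has $E\|\tilde\tau-\tau\|^2\ge r/28$ at one of them. Indeed, the Kullback–Leibler divergences are at most $(\log M)/2$. Birgé's inequality (Massart 2007, Corollary 2.18) then bounds the smallest success probability of any test by $2e/(2e+1)<6/7$.

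In particular, if a family has distances within constant factors of each other and can be rescaled freely, it yields the bound $c\sigma^2\log M$.

**(T3) Sign matrices.** Let $Z$ be an $m\times P$ matrix of independent fair signs, and let $k\le P$ and $m\ge Ck\log(eP/k)$. With probability at least $1-2e^{-cm}$, every $k$-sparse $w$ satisfies $m\|w\|^2/2\le\|Zw\|^2\le2m\|w\|^2$ (Vershynin 2018, Section 10.5).

The next lemma is the main construction.

**Lemma 3.** *Assume (3), and put $\gamma=\eta^{1-2/q}$ and $N=\lfloor p/s\rfloor$. There are an integer $b\in[\gamma s/8,\gamma s/2]$, a random vector $H\in\mathbb R^p$, an event $F$ of probability $\eta/4$, and a linear map $w\mapsto\psi(w)$ on $\mathbb R^{bN}$ with the following properties.*

*(a) $H^T\psi(w)=1_F\sum_jz_jw_j$, where the $z_j$ are independent fair signs, independent of $F$. The map repeats each coordinate of $w$ the same number of times and applies a common scale factor. It sends $b$-sparse vectors to $s$-sparse vectors.*

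*(b) With probability at least $1-1/(\eta n)$, a sample of size $n$ has at most $\eta n$ patients in $F$, satisfies C2, and satisfies $\|u\|^2/64\le|Xu|_2^2\le\|u\|^2/4$ for all $2s$-sparse $u$.*

*Proof.* Choose a power of two $G\in[2/\gamma,4/\gamma)$ and set $b=\lfloor s/G\rfloor$. Let $\{\chi_g(\omega)\}$ be a $G\times G$ Hadamard matrix with $\chi_g(1)=1$ for all $g$. Draw a cell $W\in\{1,\dots,G\}$ with probabilities

$$\pi_1=\eta/4,\qquad \pi_\omega=(1-\pi_1)/(G-1)\quad(\omega>1).$$

Since $\gamma\ge\eta$, we have $\pi_1<1/G<\pi_\omega$ for $\omega>1$. Put $F=\{W=1\}$. With $P=\lceil p/G\rceil$ and independent signs $z_1,\dots,z_P$, define

$$H_{gj}=\frac{\chi_g(W)z_j}{4\sqrt{G\pi_W}},\qquad \psi(w)_{gj}=4\sqrt{\pi_1/G}\;w_j,$$

where $w_j=0$ for $j>bN$. Delete $GP-p$ coordinates with $j=P$. This does not affect $\psi(w)$, because $bN\le\lfloor p/G\rfloor$. Part (a) follows from $\sum_g\chi_g(W)=G1_F$.

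Let $n_\omega$ be the number of patients in cell $\omega$, and let $Z_\omega$ be their matrix of signs. By Chernoff's bound and (T3), the following holds except with probability $4Ge^{-c\eta n}$: every $n_\omega$ lies in $[n\pi_\omega/2,2n\pi_\omega]$, and every $Z_\omega$ satisfies (T3) with $k=\min(2s,P)$. Since $G\le s$, this probability is at most $1/(\eta n)$ when $C_1$ is large.

On this event $n_1\le\eta n/2$. Entries of $X$ outside the first cell have magnitude at most $1/4$. Since $G\pi_1\ge\eta^{2/q}/2$, the first cell contributes at most

$$(2\pi_1)^{1/q}/(4\sqrt{G\pi_1})\le\sqrt2/4$$

to the $|\cdot|_q$ norm of a column. Hence C2 holds.

For $2s$-sparse $u$, the vectors $u^{(\omega)}=\sum_g\chi_g(\omega)u_{g\cdot}$ are $2s$-sparse, and $\sum_\omega\|u^{(\omega)}\|^2=G\|u\|^2$. The eigenvalue bounds now follow from

$$\|Xu\|^2=\sum_\omega\frac{\|Z_\omega u^{(\omega)}\|^2}{16G\pi_\omega}.\qquad∎$$

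### S.4. Proof of Theorem 2

*(i)* Fix a sample satisfying Lemma 3(b). For every $a>0$, the vectors $\psi(aw)$ with $w\in\mathcal W(b,N)$ lie in $\Theta(s,\eta)$. Their mean vectors have distances within constant factors of each other. By (T2),

$$n\mathcal R(s,\eta)\ge c\sigma^2b\log(2N)\ge c\sigma^2\gamma s\log(ep/s).$$

For the last assertion of the theorem, use $\psi(B\mathbf 1+aw)$ with $w\in\mathcal W(b,1)$, both vectors being supported on the first $b$ coordinates. For large $B$, these parameters share one support and have arbitrarily large nonzero entries. Their distances do not depend on $B$.

*(ii)* Divide the patients into $s$ cells, with sizes in $[n/(2s),2n/s]$. Give cell $\omega$ the covariates

$$\Gamma_{\omega j}=\{\cos(2\pi\omega j/s)+\sin(2\pi\omega j/s)\}/\sqrt2,\qquad 0\le\omega,j<s.$$

The matrix $\Gamma$ is symmetric, has entries in $[-1,1]$, and satisfies $\Gamma^2=(s/2)I$. Thus C2 and C3 hold, and every vector of cell effects is attainable.

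Put $b=\lfloor\eta s/4\rfloor$ and $N=\lfloor(s-1)/b\rfloor\ge1/\eta$. Give cell $0$ the effect $B$, give $bN$ other cells the effects $aw$ with $w\in\mathcal W(b,N)$, and give any remaining cells effect zero. The fraction of respondents is at most $2(b+1)/s\le\eta$. The bound follows from (T2). Column $0$ of $\Gamma$ is constant, so all coefficients become arbitrarily large as $B$ increases.

*(iii)* We use indicators of affine subspaces, as Haviv and Regev (2016) did for noiseless learning. Choose $2^m\in(p/2,p]$ and $2^k\in(s/2,s]$. Let the covariates be the $2^m$ characters of a uniform point of $\mathbb F_2^m$, together with $p-2^m$ independent signs. By Hoeffding's inequality, the probability that some entry of $X^TX/n-I$ exceeds $1/(4s)$ in magnitude is at most $p^2e^{-n/(32s^2)}<1$. Fix a sample for which none does. For all $2s$-sparse $u$,

$$\|u\|^2/2\le|Xu|_2^2\le3\|u\|^2/2.$$

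The indicator of an affine subspace $S$ of codimension $k$ has a coefficient vector $\psi_S$ with $2^k$ nonzero entries and $\|\psi_S\|^2=2^{-k}$. Hence

$$\operatorname{fr}(X\psi_S)=|X\psi_S|_2^2\le3/s\le\eta.$$

Two distinct such subspaces share at most half their points, so $2^{-k}\le\|\psi_S-\psi_{S'}\|^2\le2^{1-k}$. Graphs of affine maps from $\mathbb F_2^{m-k}$ to $\mathbb F_2^k$ supply $2^{k(m-k+1)}$ of them. Apply (T2), noting that $k(m-k+1)\ge c\log s\,\log(ep/s)$. ∎

### S.5. Proof of Theorem 3

*Upper bound.* The zero estimator has risk at most $\eta B^2$. Keeping the $\eta n$ entries of $y$ largest in magnitude has risk at most $C\sigma^2\eta\log(e/\eta)$, by the usual bound for sparse normal means.

For the middle term, take a maximal family of admissible mean vectors that are pairwise more than $\epsilon$ apart in $|\cdot|_2$. By (5) and Lemma 1 with $k=1$, its size $M$ satisfies

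$$\log M\le CB^2\eta\log(e/\eta)\log p/\epsilon^2.$$

Least squares over this finite family has risk at most $C(\epsilon^2+\sigma^2\log M/n)$. Optimizing $\epsilon$ gives the middle term.

*Lower bound.* Put $m=\eta n$, $L=\log(e/\eta)$, $N=\lfloor1/\eta\rfloor$, and $b=\lceil n\rho/(\sigma^2L)\rceil\le m$. Form $bN$ groups of $\lfloor m/b\rfloor$ patients. Covariates are constant within groups and zero for any remaining patients. Arrange the groups in $b$ blocks of size $N$. Divide the blocks among $r=\lfloor(\log_2p)/6\rfloor$ layers, with at most $\lceil b/r\rceil$ blocks in each.

There is a multiset $\Omega\subset\{\pm1\}^{bN}$ of size at most $8n^2$ whose uniform distribution has four-wise independent fair coordinates (Alon, Babai, and Itai 1986). Take as columns all vectors obtained from $\Omega$ by changing the signs of whole layers. There are at most $8n^22^r\le p$ of them, and we pad with zero columns.

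Let $z\in\mathbb R^{bN}$ have layer components $z^{(l)}$. The inequality $E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}$ shows that the largest inner product of $z$ with a column is at least

$$\sum_lE_{\omega\in\Omega}|\langle\omega^{(l)},z^{(l)}\rangle|\ge3^{-1/2}\sum_l\|z^{(l)}\|.$$

For $w\in\mathcal W(b,N)$, we also have $\langle w,z\rangle\le\lceil b/r\rceil^{1/2}\sum_l\|z^{(l)}\|$. By the separation theorem, the group effects $aw$ are therefore realized by some $\psi$ with $\|\psi\|_1^2\le3a^2\lceil b/r\rceil$.

Take $a^2=c\rho/\eta$. For small $c$, the first two terms in the definition of $\rho$ give

$$3a^2\lceil b/r\rceil\le\frac{3c\rho}{\eta}\Big(1+\frac{n\rho}{\sigma^2Lr}\Big)\le B^2.$$

Each mean vector has at most $m$ respondents. Their squared distances lie in $[cn\rho/8,\,4cn\rho]$, and

$$\log|\mathcal W(b,N)|\ge bL/12\ge n\rho/(12\sigma^2).$$

For $c\le1/48$, (T2) completes the proof. ∎

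### S.6. Proof of Theorem 4

*(i)* Condition C1 holds with $\sigma=1$. By Chebyshev's inequality, $\operatorname{fr}(\tau)\le\eta$ except with probability $2/(\eta n)$. On this event, the best-approximation property of $\hat\tau$ gives $|\hat\tau-\tau|_2\le2|X\hat\psi-\tau|_2$. Also $\operatorname{fr}(\hat\tau-\tau)\le2\eta$. Therefore

$$\sup_d|\hat V(d)-V_n(d)|\le4|\hat\tau-\tau|_1\le8\sqrt{2\eta}\,|X\hat\psi-\tau|_2 .$$

Theorem 1 proves the first assertion, since $\mathcal E(s,\eta)\ge1$ under (3).

The oracle outcome $Y=R_1+R_2+|H^T\psi|-A_2H^T\psi$ is bounded by 4, and its mean given the history is $R_1+\mu+|H^T\psi|$. Thus $V_n(d)$ is unbiased for $V(d)$. The VC maximal inequality gives $E\sup_{d\in\mathcal D}|V_n(d)-V(d)|\le C\sqrt{v/n}$, which proves the second assertion.

Under the conditions for the Wald interval in Remark 3, we also have $|\hat Y-Y|_2=O_P(\delta_n/\sqrt\eta)=o_P(1)$. The sample variance is then consistent, and the central limit theorem for bounded summands applies.

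*(ii)* Use the covariate law of Lemma 3, independent of $A_1$, with $O_1$ constant and $R_1=0$. Set $\pi_1=\eta/4$ and

$$a^2=\log\{1+N/(4b)\}/(n\pi_1).$$

For $J\in\{1,\dots,N\}^b$, let $w_J$ have entry $a$ at position $J_l$ of block $l$ and zeros elsewhere. Write $\tau_J=H^T\psi(w_J)$. Then

$$\tau_J^2\le a^2b^2\le\eta^{1-4/q}s^2\log p/n\le1.$$

Under $P_J$, let $R_2=A_2y$, where $y\in\{\pm1\}$ has mean $\tau_J$ given the history and $A_2$. Define $P_0$ in the same way with mean zero. All these laws belong to $\mathcal P$.

The value is zero under $P_0$. Under every $P_J$, it equals

$$V^*=a\pi_1E|z_1+\dots+z_b|\ge a\pi_1\sqrt{b/3}\ge2\Delta_n .$$

The last inequality uses $b\ge\gamma s/8$ and $N/(4b)\ge p^{1/3}/4$, with the constant in $\Delta_n$ chosen small.

Let $\bar P$ be the uniform mixture of the $P_J^n$. The likelihood ratio of $P_J^n$ to $P_0^n$ is $\prod_i(1+y_i\tau_{J,i})$. For independent uniform $J$ and $J'$,

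$$1+\chi^2(\bar P,P_0^n)=E\big(1+a^2\pi_1\#\{l:J_l=J'_l\}\big)^n\le\Big(1+\frac{e^{na^2\pi_1}-1}{N}\Big)^b\le e^{1/4}.$$

The total variation distance is therefore below $0.27$. Any test between $P_0^n$ and $\bar P$ has an error probability exceeding $1/3$, which proves the estimation bound. Under $P_0^n$, an interval with 95% coverage contains both $0$ and $V^*$ with probability at least $1-0.05-0.05-0.27>0.6$. ∎

### S.7. Proof of Theorem 5

By rescaling, take $\sigma=1$. Let $X$ be block diagonal, with $n/2$ rows in each block. The first block repeats each row of an $s\times s$ Hadamard matrix $n/(2s)$ times, one of these rows being all ones. The second block $Z$ is a sign matrix with $p-s$ columns such that

$$n\|u\|^2/4\le\|Zu\|^2\le n\|u\|^2\qquad\text{whenever }\|u\|_0\le4s^2.$$

It exists by (T3), and C3 follows.

Split the columns of $Z$ into $s^2$ batches, each with at least $\sqrt p$ columns. Writing $\xi'$ for the noise in the second block, define

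$$M=\sum_{\text{batches}}\ \max_{j\in\text{batch}}\langle Z_j,\xi'\rangle .$$

The columns are at least $\sqrt{n/2}$ apart, so Sudakov's inequality gives $EM\ge2c_1s^2\sqrt{n\log p}$ for an absolute $c_1>0$. The function $M$ is $s\sqrt n$-Lipschitz in $\xi'$. Put

$$\theta=c_1\sqrt{\log p/n},\qquad a=s\theta.$$

By Gaussian concentration, $M\ge s^2n\theta$ except with probability $p^{-c}$. On this event, the vector $u^\circ$ with entry $\theta$ at each batch maximizer satisfies

$$\langle\xi',Zu^\circ\rangle\ge na^2,\qquad\|Zu^\circ\|^2\le na^2. \tag{7}$$

Let $\psi$ equal $\theta/16$ on the first block and zero on the second. Then $\tau$ equals $a/16$ on $n/(2s)$ patients and zero elsewhere, so $|\tau|_2^2=s\theta^2/512$. Let $\bar\psi$ be the least-squares estimate in the first block and $\bar y$ its fitted vector. Since $\bar\psi$ has covariance $(2/n)I$, except with probability $2sp^{-c}$,

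$$\|\bar\psi\|_\infty\le\theta/8,\qquad\|\bar y\|_\infty\le a/8. \tag{8}$$

The rest of the argument is deterministic given (7) and (8). The objective in (4) separates over the two blocks. Each comparison below changes one block only and preserves the optional constraint $\|u\|_0\le2s^2$.

*Case 1: $f_1(\theta)>n\theta^2/8$ or $f_2(a)>a^2/8$.* By concavity, the corresponding one of the following inequalities holds for all $t>0$:

$$nt^2/4+f_1(t)>n\theta t/8,\qquad t^2/2+f_2(t)>at/8.$$

For a first-block vector $u$ with fitted values $w$, the change in the least-squares term from its value at zero is

$$\sum_j\big(nu_j^2/4-n\bar\psi_ju_j/2\big)=\sum_i\big(w_i^2/2-\bar y_iw_i\big).$$

By (8), the penalized objective is strictly larger at any $u\ne0$ than at zero. Hence $\tilde\tau$ vanishes on the first block, and $\|\tilde\tau-\tau\|\ge\|\tau\|$.

*Case 2: $f_1(\theta)\le n\theta^2/8$ and $f_2(a)\le a^2/8$.* If $\varrho>a/2$, each respondent's estimate is zero or exceeds $a/2$ in magnitude. Its error is then at least $a/16$, and the conclusion follows.

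Suppose instead that $\varrho\le a/2$. Let $\operatorname{Pen}(u)$ be the total penalty on the second block. The second block $\tilde u$ of the minimizer maximizes

$$\Phi(u)=\langle\xi',Zu\rangle-\|Zu\|^2/2-\operatorname{Pen}(u)$$

over feasible $u$. By (7), Jensen's inequality, and concavity,

$$\operatorname{Pen}(u^\circ)\le s^2f_1(\theta)+(n/2)f_2(\sqrt2a)\le na^2/4.$$

Thus $\Phi(\tilde u)\ge\Phi(u^\circ)\ge na^2/4$. Concavity also gives $\operatorname{Pen}(2\tilde u)\le2\operatorname{Pen}(\tilde u)$, so

$$\Phi(\tilde u)\ge\Phi(2\tilde u)\ge2\Phi(\tilde u)-\|Z\tilde u\|^2.$$

It follows that $\|Z\tilde u\|^2\ge na^2/4$. Thresholding removes at most $(n/2)\varrho^2\le na^2/8$ from this sum of squares. The true effects in this block are zero, so $\|\tilde\tau-\tau\|^2\ge na^2/8\ge\|\tau\|^2$. ∎
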